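\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand\R{{\mathbf{R}}}
\newcommand\C{{\mathbf{C}}}
\newcommand\Q{{\mathbf{Q}}}
\newcommand\Z{{\mathbf{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\Sl{\mathbf{Sl}}
\newcommand\eps{\varepsilon}
\newcommand\DD{{\mathcal D}}
\newcommand\ord{\operatorname{ord}}
\newcommand\den{\operatorname{den}}
\newcommand\lcm{\operatorname{lcm}}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{corollary}[subsection]{Corollary}
\newtheorem{conjecture}[subsection]{Conjecture}
\newtheorem{fact}[subsection]{Fact}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{claim}[subsection]{Claim}

\title[Anti-concentration of transfer matrices]{Anti-concentration of transfer matrices: the exponent $1/4$ for rational potentials of small height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

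\begin{abstract}
We study products of $n$ independent transfer matrices of the one-dimensional Anderson model, where the potentials have atoms of mass at most $p$. For arbitrarily small $p$ we construct rational potentials of height at most $1/p$ for which the product takes one value with probability at least $(cp)^{n/4}$ whenever $n\ge 1/p$. We then show that, as $p\to0$, the exponent $1/4$ is optimal among rational potentials of height $p^{-O(1)}$, uniformly in the energy and the coupling.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Let $E,\lambda\in\C$ with $\lambda\neq0$. Let $\eps_1,\dots,\eps_n$ be independent complex random variables with finite supports and possibly different distributions. The transfer matrices with energy $E$, coupling $\lambda$ and potentials $\eps_i$ are
$$g_i:=g(x_i),\qquad x_i:=E+\lambda\eps_i,\qquad g(x):=\begin{pmatrix}x&-1\\1&0\end{pmatrix}.$$
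Write $p_i:=\max_a\P(\eps_i=a)$ and $p:=\max_ip_i$. The matrix $g(x)$ acts on $\widehat\C=\C\cup\{\infty\}$ by $\xi\mapsto x-1/\xi$. We consider the two concentration probabilities
$$\rho:=\sup_{g\in\Sl_2(\C)}\P(g_1\cdots g_n=g)\quad\le\quad\rho^\ast:=\sup_{\xi,\eta\in\widehat\C}\P(g_1\cdots g_n\xi=\eta).$$

As an application of his work on the non-abelian inverse Littlewood-Offord problem, Nguyen \cite[Theorem 1.15]{Ng} gave the bound $\rho=n^{-\omega(1)}$ for non-degenerate real potentials, and left open how far it can be improved. The strongest general estimate that we know of in the literature is due to Becker and Breuillard \cite[Theorem 1.4]{BB}. We quote it for $\Sl_2(\C)$.

\begin{theorem}[Becker-Breuillard]\label{theorem:BB}
Let $X_1,\dots,X_n$ be independent random elements of $\Sl_2(\C)$. Assume that $X_i$ lies in each coset of each virtually solvable subgroup with probability at most $1-\kappa_i$. Then, for an absolute constant $c>0$,
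$$\sup_g\P(X_1\cdots X_n=g)\le e^{-c(\kappa_1+\dots+\kappa_n)}.$$
\end{theorem}

Applied to the pairs $g_{2i-1}g_{2i}$, this gives $\rho\le e^{-\Omega(n)}$ when $p\le1/2$, which is the right order for two-valued potentials. However, $\kappa_i\le 1$, so the rate stays bounded as $p\to0$. Since the framework of \cite{Ng} allows the atoms to be as small as a negative power of $n$, it remains to find the best exponent $\vartheta$ in a bound of the form $\rho\le p^{\vartheta n}$.

\subsection{Results for small atoms}
For well separated potentials the answer is $1/2$, by a standard ping-pong argument which we recall in Section \ref{section:upper}.

\begin{fact}[separated potentials]\label{fact:separated}
If $\P(|x_i-y|\le1)\le\sigma$ for all $i$ and all $y\in\C$, then $\rho^\ast\le(4\sigma)^{(n-1)/2}$.
\end{fact}

For integer-valued $\eps_i$ one can take $\sigma=(1+2/|\lambda|)p$. In the other direction,
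\begin{equation}\label{eqn:two}
g(x)g(0)=-\begin{pmatrix}1&x\\0&1\end{pmatrix},
\end{equation}
so $\rho\ge p^{n/2}/(nk+1)$ if $n$ is even and the $x_i$ are uniform on $\{-k,\dots,k\}$.\footnote{By \eqref{eqn:two}, $\rho$ can decay polynomially if every second $x_i$ is identically zero. So point masses have to be excluded in \cite[Theorem 1.15]{Ng}.}

One might expect the exponent $1/2$ to persist without separation. Our first result shows that it does not, even for identically distributed potentials.

\begin{theorem}[lower bound]\label{theorem:lower}
Let $k\ge2$ and $n\ge4$, and let the $x_i$ be uniformly distributed on
$$\{1,2,\dots,2k\}\cup\Big\{\frac12,\frac13,\dots,\frac1k\Big\}\cup\{-2k\},$$
so that $p=1/(3k)$.
\begin{enumerate}
\item If $n\ge k$, then $\rho\ge(cp)^{n/4}$ for an absolute constant $c>0$.
\item If $\gamma>1$ is fixed and $n\ge(\log k)^\gamma$, then $\rho\ge p^{(\frac14+\frac1{2\gamma}+o(1))n}$ as $k\to\infty$.
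\end{enumerate}
\end{theorem}

The point $-2k$ is included only to provide the symmetric pair required in \cite{Ng}, with $E=0$ and $\lambda=1$.

Our second result is a matching upper bound for rational potentials of small height. The {\it height} of a reduced fraction $u/v$ is $\max\{|u|,|v|\}$. For $N\ge3$ put
$$L(N):=\exp\Big(\frac{C_0\log N}{\log\log N}\Big)=N^{o(1)},$$
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[upper bound]\label{theorem:upper}
Assume that the $\eps_i$ take rational values of height at most $N$. Then for all $E\in\C$ and $\lambda\in\C\setminus\{0\}$,
$$\rho^\ast\le\prod_{i=1}^{n-1}\big(L(N)\max\{p_i,p_{i+1}\}\big)^{1/4}\le\big(L(N)p\big)^{(n-1)/4}.$$
\end{theorem}

The two theorems determine the exponent in this class. They also have a counterpart for the tridiagonal matrix $J_n$ with diagonal $x_1,\dots,x_n$ and with ones next to the diagonal, and there the lower bound does not require $n$ to be large.

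\begin{corollary}\label{cor:sharp}
The following hold.
\begin{enumerate}
\item Fix $C\ge1$. Let $\rho_{\max}(n,p)$ be the supremum of $\rho$ over all $E,\lambda$ and all rational potentials with atoms at most $p$ and height at most $p^{-C}$. If $p\to0$ and $\log n/\log\log(1/p)\to\infty$, then
$$\rho_{\max}(n,p)=p^{(1/4+o(1))n}.$$
\item Let $n\equiv3\pmod4$. Under the assumptions of Theorem \ref{theorem:upper},
$$\P(\det J_n=0)\le\big(L(N)p\big)^{(n+1)/4}.$$
For the distribution in Theorem \ref{theorem:lower}, this probability is at least $(p/9)^{(n+1)/4}$.
\end{enumerate}
\end{corollary}

In Theorem \ref{theorem:lower} the length has to grow with $1/p$. For real algebraic potentials, we show that the exponent $1/2$ for $\rho$ also fails when $n$ is large but fixed and $p\to0$.

\begin{theorem}[lower bound for short products]\label{theorem:short}
There are arbitrarily large finite sets $A\subset\R$ with the following property. If the $x_i$ are uniform on $A$, then for every $n\ge3$
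$$\rho\ge p^{n/3+O(\sqrt n\log n)},$$
where the implied constant is absolute.
\end{theorem}

\subsection{Method of proof}
The lower bounds come from words which, like \eqref{eqn:two}, are upper triangular with probability of order $p$, but which are longer. We then confine the walk inside the triangular group, in the spirit of Kesten's criterion for amenability \cite{Kes}. Theorem \ref{theorem:short} uses units in fields of bounded root discriminant. This idea is taken from the sum-product counterexample of Bloom, Sawin, Schildkraut and Zhelezov \cite{BSSZ}.

For Theorem \ref{theorem:upper} we bound the operator norm of two consecutive steps. Shubin, Vakilian and Wolff \cite{SVW} used a reduction of this kind for Anderson-Bernoulli models. We work with counting measure on $\widehat\C$, where it leads to an incidence problem.

\begin{theorem}[incidences with hyperbolas]\label{theorem:incidence}
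Let $A,B$ be sets of rational numbers of height at most $N$, where $N\ge 3$. Let $S,T\subset\C$ be arbitrary finite sets and let $\theta\in\C\setminus\{0\}$. Then for all non-negative functions $f$ on $S$ and $h$ on $T$,
$$\sum_{\substack{(s,t,a,b)\in S\times T\times A\times B\\(s-a)(t-b)=\theta}}f(s)h(t)\le e^{O(\frac{\log N}{\log\log N})}\sqrt{|A||B|(|A|+|B|)}\,\|f\|_2\|h\|_2,$$
where the implied constant is absolute.
\end{theorem}

If all four sets have $k$ elements and $N=k^{O(1)}$, this gives at most $k^{5/2+o(1)}$ solutions. The Szemer\'edi-Trotter method gives $O(k^{8/3})$, for arbitrary real sets (see \cite[Section 1]{RW}). For us it is essential that $S$ and $T$ may be arbitrarily large. The closest earlier result of this kind is by Shkredov \cite[Theorem 3]{Shk}. For real $S,T$ and a set $A=B$ of $k$ integers of any size, it bounds the number of solutions by $O_\theta\big(k^2\max\{|T|^{-1/2},k^{-1/4}\}\sqrt{|S||T|}\big)$.

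Theorem \ref{theorem:incidence} is sharp up to the factor $N^{o(1)}$. To see this, take $\theta=1$, $f=h=1$, $A=\{1,\dots,k\}$, any $B\subset A$, $S=A+A$ and $T=B+\{1,1/2,\dots,1/k\}$. There are then at least $k^2|B|$ solutions. The pairing of a progression with its reciprocals is a known source of incidences (see \cite[Example 28]{Shk} and \cite[Section 1]{RW}). The point of Theorem \ref{theorem:lower} is that the two-step bound can be attained at every position of a long product at once.

The proof of Theorem \ref{theorem:incidence} has three steps.
\begin{enumerate}
\item We attach integer denominators to the elements of $S$ and $T$, and normalize $\theta$.
\item We show that, up to symmetry, $b$ is almost determined by $t$, $a$ and two divisors of the denominator of $b$.
\item If these divisors have many possible values, then they impose many congruences on $a$. We balance the two effects by the divisor bound for $A-A$.
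\end{enumerate}
The divisor bound is the reason for the restriction on heights, which we have not been able to remove (see Conjecture \ref{conj:general}).

\medskip
{\bf Notation.} Implied constants are absolute, and $\ell$ always denotes a prime. We write $X\lesssim Y$ for $X\le e^{O(\log N/\log\log N)}Y$. Thus $\log N\lesssim1$, and a positive integer of size $N^{O(1)}$ has $\lesssim1$ divisors. When $Y$ is a power of two, $X\sim Y$ means $Y\le X<2Y$.

Section \ref{section:lower} contains the two constructions. Sections \ref{section:1}, \ref{section:2} and \ref{section:3} prove Theorem \ref{theorem:incidence}, and Section \ref{section:upper} deduces the remaining statements.

\section{Proof of Theorem \ref{theorem:lower} and Theorem \ref{theorem:short}}\label{section:lower}

For non-zero $\alpha_1,\dots,\alpha_m$ put $\beta_j:=\alpha_1\cdots\alpha_j$ and $\beta_0:=1$. By induction,
\begin{equation}\label{eqn:triangular}
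\begin{pmatrix}\alpha_1&c_1\\0&\alpha_1^{-1}\end{pmatrix}\cdots\begin{pmatrix}\alpha_m&c_m\\0&\alpha_m^{-1}\end{pmatrix}=\begin{pmatrix}\beta_m&\beta_m^{-1}\sum_{j=1}^m\beta_{j-1}\beta_jc_j\\0&\beta_m^{-1}\end{pmatrix}.
\end{equation}
So the product has few possible values once the $\beta_j$ are confined.

\begin{claim}\label{claim:confine}
Let $\alpha_1,\dots,\alpha_m$ be independent copies of a finitely supported random variable $\alpha\in\R\setminus\{0\}$ which has the same distribution as $\alpha^{-1}$. Let $d$ be independent of them and uniform on a finite set $V\subset\R\setminus\{0\}$. Assume that $\P(d\alpha_1\in V)\ge\delta$. Then with probability at least $\delta^{m+1}$, every $\beta_j$ is a ratio of two elements of $V$.
\end{claim}

\begin{proof}(of Claim \ref{claim:confine})
The matrix $\Gamma(v,v'):=\P(v\alpha=v')$, indexed by $V\times V$, is symmetric. With the inner product given by the uniform measure on $V$,
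$$\langle\Gamma^j1,1\rangle=\P(d\beta_1,\dots,d\beta_j\in V).$$
For even $j$ this is at least $\langle\Gamma1,1\rangle^j\ge\delta^j$, by the spectral theorem and Jensen's inequality. It is also non-increasing in $j$, and the claim follows.
\end{proof}

\begin{proof}(of Theorem \ref{theorem:lower})
Direct multiplication gives
$$g(1/u)\,g(u+v)\,g(1/v)=\begin{pmatrix}0&-v/u\\u/v&-u-v\end{pmatrix},$$
and therefore
\begin{equation}\label{eqn:four}
g(x)\,g(1/u)\,g(u+v)\,g(1/v)=-\begin{pmatrix}u/v&xv/u-u-v\\0&v/u\end{pmatrix}.
\end{equation}

Let $2\le y\le k$, and let $U$ be the set of integers in $[1,k]$ with no prime factor larger than $y$. Put $m:=\lfloor n/4\rfloor$ and cut $x_1,\dots,x_{4m}$ into $m$ consecutive blocks. With probability $(\frac23|U|^2p^3)^m$, every block has the form
$$(x,\,1/u,\,u+v,\,1/v),\qquad x\in\{1,\dots,2k\},\quad u,v\in U.$$
Condition on this event. The parameters $u_j,v_j$ of the blocks are then independent and uniform on $U$. By \eqref{eqn:four}, $(-1)^mg_1\cdots g_{4m}$ has the form \eqref{eqn:triangular} with $\alpha_j=u_j/v_j$.

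Let $V$ be the set of positive divisors of
$$Q:=\prod_{\ell\le y}\ell^{e_\ell},\qquad e_\ell:=\Big\lfloor\frac{4\log k}{\log\ell}\Big\rfloor.$$
Then $U\subset V$ and $2k^2\le Q\le k^{4\pi(y)}$, where $\pi(y)$ is the number of primes up to $y$. For fixed $u,v\in U$ and uniform $d\in V$,
$$\P(du/v\notin V)\le\sum_{\ell\le y}\frac{\ord_\ell(uv)}{e_\ell+1}\le\frac{\log(uv)}{4\log k}\le\frac12.$$
By Claim \ref{claim:confine}, with conditional probability at least $2^{-m-1}$ all the $\beta_j^{\pm1}$ lie in $Q^{-1}\Z\cap[-Q,Q]$. The $c_j$ lie in this set as well, because $u_jc_j\in\Z$ and $|c_j|\le2k^2$.

On this event $\beta_m$, being positive, has at most $Q^2$ values. The upper right entry of \eqref{eqn:triangular} lies in $Q^{-4}\Z\cap[-mQ^4,mQ^4]$. So the product has at most $3mQ^{10}$ values. We take the most likely one and prescribe the last $n-4m\le3$ variables, which gives
\begin{equation}\label{eqn:lower}
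\rho\ge\frac{p^3}{6m\,k^{40\pi(y)}}\Big(\frac{|U|^2p^3}{3}\Big)^m.
\end{equation}

For (1), take $y=k$. Then $|U|^2p^3/3=p/27$, and $k^{\pi(k)}=e^{O(k)}$ by Chebyshev's estimate. As $n\ge k$, the first factor in \eqref{eqn:lower} is $e^{-O(n)}$.

For (2), take $y=(\log k)^\gamma$. The classical estimate for smooth numbers (see \cite{Gra}) gives $|U|=k^{1-1/\gamma+o(1)}$, so $|U|^2p^3/3=p^{1+2/\gamma+o(1)}$. As $\pi(y)=o(n)$, the first factor in \eqref{eqn:lower} is $p^{o(n)}$.
\end{proof}

\begin{proof}(of Theorem \ref{theorem:short})
There are totally real fields $F\subset\R$ of arbitrarily large degree $d$ and discriminant $D_F=e^{O(d)}$ (see \cite{Mar}). By \cite{Lou}, the residue of $\zeta_F$ at $1$ is at most $\big(\frac{e\log D_F}{2(d-1)}\big)^{d-1}$. So the class number formula shows that the regulator is at most $e^{O(d)}$. Hence the logarithmic unit lattice has covolume at most $e^{O(d)}$ in the hyperplane of $\R^d$ where the coordinates sum to zero.

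Let $Y$ be a large absolute constant. Let $V_j$ be the set of units of $F$ whose conjugates all have absolute value in $[e^{-jY},e^{jY}]$, and put $A:=V_1$. A central hyperplane section of $[-Y/2,Y/2]^d$ has volume at least $Y^{d-1}$ (see \cite{Vaa}). By averaging, some translate of our section contains at least $2^d$ lattice points. Subtracting one of them from the others shows that $|A|\ge2^d$, and so $d=O(\log(1/p))$.

Covering $[-jY,jY]^d$ by cubes of side $Y$ gives $|V_j|\le(2j)^d|A|$. With $j_0:=\lceil\sqrt n\rceil$, there is therefore $1\le j\le j_0$ such that
$$|V_j|/|V_{j+1}|\ge\delta:=(2j_0+2)^{-d/j_0}.$$

Put $m:=\lfloor n/3\rfloor$. Since $A$ is closed under inversion, with probability $p^m$ each of the first $m$ blocks of three variables has the form $(x,1/\alpha,\alpha)$. Given this, the parameters $\alpha$ are independent and uniform on $A$, and
$$g(x)\,g(1/\alpha)\,g(\alpha)=-\begin{pmatrix}\alpha&x/\alpha-1\\0&1/\alpha\end{pmatrix}.$$
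As $V_jA\subset V_{j+1}$, Claim \ref{claim:confine} applies with $V=V_{j+1}$. Thus with conditional probability at least $\delta^{m+1}=e^{-O(d\sqrt n\log n)}$, the entries of \eqref{eqn:triangular} are integers of $F$ whose conjugates are bounded by some $X=e^{O(\sqrt n)}$.

Two distinct integers of $F$ differ by at least $1$ in some embedding, so there are at most $(2X+1)^d$ such integers. By the pigeonhole principle, after prescribing the last $n-3m\le2$ variables,
$$\rho\ge p^{m+2}e^{-O(d\sqrt n\log n)}\ge p^{n/3+O(\sqrt n\log n)}.$$
\end{proof}

\section{Proof of Theorem \ref{theorem:incidence}: first step}\label{section:1}

A {\it solution} is a quadruple $(s,t,a,b)\in S\times T\times A\times B$ such that
$$z:=s-a\quad\mbox{and}\quad w:=t-b\quad\mbox{satisfy}\quad zw=\theta.$$
A solution is determined by $(s,a,b)$, and also by $(t,a,b)$. Given a family of solutions, let $\Delta_S$ be the largest number of its members with a common $s$, and define $\Delta_T$ in the same way. By Cauchy-Schwarz, the sum of $f(s)h(t)$ over the family is at most $\sqrt{\Delta_S\Delta_T}\,\|f\|_2\|h\|_2$. Call the family {\it thin} if
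$$\Delta_S\Delta_T\lesssim|A||B|(|A|+|B|).$$
It suffices to cover the solutions by $\lesssim1$ thin families.

If $s$ determines $a$ within a family, then $\Delta_S\le|B|$ and $\Delta_T\le|A||B|$, so the family is thin. The same is true if $t$ determines $b$.

We may assume that $S$, $T$ and $\theta$ lie in a number field $K$. Indeed, consider the $\Q$-algebra generated by $S$, $T$, $\theta^{\pm1}$ and the inverses of the non-zero elements of $S-S$ and $T-T$. Its quotient by a maximal ideal is a number field. The quotient map fixes $\Q$, is injective on $S$ and on $T$, keeps $\theta$ non-zero, and sends solutions to solutions.

For each prime $\ell$, choose an extension $v_\ell$ of the $\ell$-adic valuation to $K$ for which $v_\ell(\theta)$ is largest. Set
$$\ord_\ell(x):=\lceil v_\ell(x)\rceil\in\Z\cup\{\infty\}.$$
This is the usual valuation on $\Q$, and
\begin{equation}\label{eqn:ord}
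\ord_\ell(x\pm y)\ge\min\{\ord_\ell x,\ord_\ell y\},\qquad\ord_\ell x+\ord_\ell y\ge\ord_\ell(xy).
\end{equation}
Next, embed $K$ in $\C$ so that $|\theta|$ is smallest. Comparing a maximum and a minimum with the corresponding averages over conjugates, we obtain
\begin{equation}\label{eqn:theta}
\theta_0:=\prod_\ell\ell^{\ord_\ell\theta}\ge|\mathrm{Norm}_{K/\Q}\,\theta|^{1/[K:\Q]}\ge|\theta|.
\end{equation}

For $x,y\in K$ and a positive integer $d$, write $x\equiv y\pmod d$ if $\ord_\ell(x-y)\ge\ord_\ell d$ for every prime $\ell$ dividing $d$. By \eqref{eqn:ord} this is an equivalence relation. For rational $x,y$ it says that $d$ divides the numerator of $x-y$.

\begin{claim}\label{claim:large}
If $\theta_0$ has height greater than $N^{12}$, then the solutions can be covered by $\lesssim1$ thin families.
\end{claim}

\begin{proof}(of Claim \ref{claim:large})
Write $\theta_0=P/P'$ with coprime positive integers $P,P'$. A non-zero element of $A-A$ or $B-B$ has numerator of size at most $2N^2<N^3$, and it has absolute value at least $N^{-2}>2N^{-3}$.

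Suppose first that $P\le N^6$. Then $P'>N^{12}$, so $|\theta|<N^{-6}$ by \eqref{eqn:theta}. Every solution has $|z|<N^{-3}$ or $|w|<N^{-3}$. In the first family $s$ determines $a$, and in the second $t$ determines $b$.

Now suppose that $P>N^6$, and let $P_0$ be the smallest divisor of $P$ greater than $N^6$. It is a prime times an integer at most $N^6$, so it has $\lesssim1$ divisors. Given a solution, factor $P_0=P_1P_2$ by taking $\ord_\ell P_1$ to be the point of $[0,\ord_\ell P_0]$ nearest to $\ord_\ell z$. Since $\ord_\ell z+\ord_\ell w\ge\ord_\ell P_0$ for $\ell\mid P_0$, we have
$$a\equiv s\pmod{P_1},\qquad b\equiv t\pmod{P_2}.$$
Group the solutions according to $(P_1,P_2)$. In each group one of $P_1,P_2$ exceeds $N^3$, so either $s$ determines $a$ or $t$ determines $b$.
\end{proof}

In the remaining case we divide $T$, $B$ and $\theta$ by $\theta_0$, and replace $N$ by $N^{13}$. By \eqref{eqn:ord} and \eqref{eqn:theta}, every solution now satisfies
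\begin{equation}\label{eqn:normal}
|zw|\le1\quad\mbox{and}\quad\ord_\ell z+\ord_\ell w\ge0\ \mbox{ for all }\ell.
\end{equation}

\section{Proof of Theorem \ref{theorem:incidence}: second step}\label{section:2}

For $x\in K$ define the positive integer
$$\den x:=\prod_\ell\ell^{\max\{0,-\ord_\ell x\}}.$$
For rational $x$ this is the usual denominator. By \eqref{eqn:ord}, $\den(x\pm y)$ divides $\lcm(\den x,\den y)$. By \eqref{eqn:normal},
\begin{equation}\label{eqn:poles}
z\equiv0\pmod{\den w},\qquad w\equiv0\pmod{\den z}.
\end{equation}
We have no bound for $\den z$, $\den w$ or $\den t$, and the divisor bound will never be applied to them. To each solution we attach the following integers, all at most $N$:
$$q:=\gcd(\den a,\den z),\qquad r:=\gcd(\den b,\den w),\qquad r^\ast:=\gcd(\den b,\den t).$$
Since $b=t-w$,
\begin{equation}\label{eqn:denb}
\den b=\lcm(r,r^\ast).
\end{equation}
Let $\zeta$ be the point of $[1/N,N]$ nearest to $|z/w|^{1/2}$. By \eqref{eqn:normal} we have $|w|\le|w/z|^{1/2}$, and so
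\begin{equation}\label{eqn:zeta}
|w|\le1/\zeta\quad\mbox{or}\quad\zeta=1/N.
\end{equation}

Interchanging $(S,A)$ with $(T,B)$ interchanges $q$ with $r$ and replaces $\zeta$ by $1/\zeta$. It preserves \eqref{eqn:normal} and the notion of a thin family. From now on we may therefore consider only the solutions with
\begin{equation}\label{eqn:side}
\zeta q\ge r.
\end{equation}

\begin{lemma}\label{lemma:decode}
There are $\lesssim1$ solutions satisfying \eqref{eqn:side} with given values of $t,a,r,r^\ast$.
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:decode})
There are $\lesssim1$ choices for the divisor $q$ of $\den a$, and $O(\log N)$ choices for the power of two $Z$ with $\zeta\sim Z$. Fix both, and consider two solutions $(s,t,a,b)$ and $(s',t,a,b')$ with these data. Then $b-b'=w'-w$.

By \eqref{eqn:denb}, $\den b=\den b'$. Thus $\den(b-b')$ divides both $\den b$ and $\lcm(\den w,\den w')$, and hence it divides $r$. By \eqref{eqn:poles}, $b\equiv b'\pmod q$. It follows that
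$$b-b'\in\frac qr\,\Z,\qquad\mbox{where}\quad\frac qr\ge\frac1\zeta>\frac1{2Z}.$$

We also have $|b-b'|\le2/Z$. This is clear if $|w|,|w'|\le1/Z$. Otherwise \eqref{eqn:zeta} gives $Z\le1/N$, and then $|b|,|b'|\le N\le1/Z$. So there are at most four values of $b$, and each determines the solution.
\end{proof}

\section{Proof of Theorem \ref{theorem:incidence}: third step}\label{section:3}

We first sort the solutions by how often $r$ and $r^\ast$ occur in the denominators of $B$. For a power of two $m\ge 1$, let $\DD_m$ be the set of positive integers $d$ such that
$$\#\{b\in B:\ d\mid\den b\}\sim m.$$
Each $\den b$ has $\lesssim1$ divisors, so
\begin{equation}\label{eqn:Dm}
|\DD_m|\lesssim|B|/m.
\end{equation}
Fix powers of two $m,m^\ast,D$, and put
$$\DD(t):=\{d\in\DD_{m^\ast}:\ d\mid\den t\}.$$
We restrict to the solutions with
$$r\in\DD_m,\qquad r^\ast\in\DD_{m^\ast},\qquad|\DD(t)|\sim D.$$
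Note that $r^\ast\in\DD(t)\subset[1,N]$ and $|B|\le 3N^2$, so $O(\log^3N)$ triples $(m,m^\ast,D)$ account for all solutions.

A {\it marked solution} is a solution together with an element $d\in\DD(t)$. Its {\it modulus} is
$$R:=\lcm\big(r,\gcd(d,\den w)\big).$$
As $R$ divides $\den w$, \eqref{eqn:poles} gives
\begin{equation}\label{eqn:congruence}
a\equiv s\pmod R.
\end{equation}
Moreover
\begin{equation}\label{eqn:divides}
r\mid R,\qquad R\mid rd,\qquad d\mid R\den b.
\end{equation}
The first two relations are immediate. The third holds because $d$ divides $\den t$, which divides $\lcm(\den w,\den b)$. All the integers in \eqref{eqn:divides} are at most $N^3$, so the divisor bound applies to them.

We next record how much \eqref{eqn:congruence} restricts $a$. Set
$$\nu(a,R):=\#\{a'\in A:\ a'\equiv a\!\!\pmod R\},\qquad W(R):=\sum_{a\in A}\big(\nu(a,R)-1\big).$$
Thus $W(R)$ counts the ordered pairs of distinct elements of $A$ that are congruent modulo $R$. A given pair is counted only when $R$ divides the numerator of its difference. Hence
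\begin{equation}\label{eqn:W}
\sum_{R\ge1}W(R)\lesssim|A|^2.
\end{equation}

Say that a marked solution has {\it type $1$} if $\nu(a,R)=1$. Otherwise it has {\it type $(\nu,W)$}, where $\nu\ge2$ and $W$ are the powers of two with $\nu(a,R)\sim\nu$ and $W(R)\sim W$. There are $O(\log^2N)$ types. Assign to each solution a type which is most frequent among its markings. The following lemma completes the proof of Theorem \ref{theorem:incidence}.

\begin{lemma}\label{lemma:thin}
The solutions assigned to any one type form a thin family.
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:thin})
Each solution in the family has $\gtrsim D$ markings of the given type. So we may bound $\Delta_S$ and $\Delta_T$ by counting marked solutions of this type and dividing by $D$.

\medskip
{\bf Type $1$.} Fix $s$. There are $|B|$ choices for $b$, and $\lesssim|B|/m^\ast$ choices for $d$ by \eqref{eqn:Dm}. There are then $\lesssim1$ choices for $r\mid\den b$ and for $R\mid rd$. Since the type is $1$, \eqref{eqn:congruence} determines $a$. Thus
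$$\Delta_S\lesssim\frac{|B|^2}{m^\ast D}.$$
For fixed $t$ we count the solutions directly. There are $|A|$ choices for $a$, fewer than $2D$ for $r^\ast\in\DD(t)$, and then fewer than $2m^\ast$ for $b$. So $\Delta_T\le4|A|Dm^\ast$, and $\Delta_S\Delta_T\lesssim|A||B|^2$.

\medskip
{\bf Type $(\nu,W)$.} Fix $s$. By \eqref{eqn:W} there are $\lesssim|A|^2/W$ choices for $R$. All the possible $a$ then lie in the class \eqref{eqn:congruence}, so there are fewer than $2\nu$ of them. By \eqref{eqn:divides} there are $\lesssim1$ choices for $r$, then fewer than $2m$ for $b$, and then $\lesssim1$ for $d$. Thus
$$\Delta_S\lesssim\frac{|A|^2\nu m}{WD}.$$

Now fix $t$. By \eqref{eqn:Dm} there are $\lesssim|B|/m$ choices for $r$. There are fewer than $4D^2$ choices for $d,r^\ast\in\DD(t)$, and then $\lesssim1$ for $R\mid rd$. Given $R$ with $W(R)\sim W$, the number of $a$ with $\nu(a,R)\ge\nu$ is at most $W(R)/(\nu-1)\le4W/\nu$. We now know $t,a,r,r^\ast$, so Lemma \ref{lemma:decode} leaves $\lesssim1$ solutions. Thus
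$$\Delta_T\lesssim\frac1D\cdot\frac{|B|}m\cdot D^2\cdot\frac W\nu=\frac{|B|DW}{m\nu}.$$
Multiplying the two bounds gives $\Delta_S\Delta_T\lesssim|A|^2|B|$.
\end{proof}

\section{The upper bounds for transfer matrices}\label{section:upper}

Let $M_i$ be the operator on $\ell^2(\widehat\C)$, with counting measure, whose matrix is $M_i(\eta,\xi):=\P(g_i\xi=\eta)$. It is an average of permutation operators, so $\|M_i\|\le1$. By independence,
\begin{equation}\label{eqn:operator}
\P(g_1\cdots g_n\xi=\eta)=(M_1\cdots M_n)(\eta,\xi)\le\|M_1\cdots M_n\|.
\end{equation}

\begin{lemma}\label{lemma:two}
Under the assumptions of Theorem \ref{theorem:upper},
$$\|M_iM_{i+1}\|^2\le L(N)\max\{p_i,p_{i+1}\}.$$
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:two})
Let $k:=\lfloor1/\max\{p_i,p_{i+1}\}\rfloor$. It is enough to show that $\|M_iM_{i+1}\|\lesssim k^{-1/2}$. A distribution on a finite set with atoms at most $1/k$ is a convex combination of uniform distributions on $k$-element subsets. By the triangle inequality we may assume that $\eps_i$ and $\eps_{i+1}$ are uniform on sets $A$ and $B$ of size $k$.

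Make the bijective changes of variable $\eta=E+\lambda s$ and $1/\xi=E+\lambda t$ on $\widehat\C$. The relation $g(E+\lambda a)g(E+\lambda b)\xi=\eta$ becomes
$$s=a+\frac{\lambda^{-2}}{t-b}.$$
So we must bound $k^{-2}\sum f(s)h(t)$, summed over the quadruples satisfying this relation, for finitely supported non-negative unit vectors $f,h$.

The terms with $s$ and $t$ both finite contribute $\lesssim k^{-1/2}$ by Theorem \ref{theorem:incidence}. The terms with $t=\infty$ have $s=a$, and they contribute $k^{-1}h(\infty)\sum_{a\in A}f(a)\le k^{-1/2}$. The terms with $s=\infty$ have $t=b$ and obey the same bound.
\end{proof}

\begin{proof}(of Theorem \ref{theorem:upper})
The norm in \eqref{eqn:operator} is at most the product of $\|M_iM_{i+1}\|$ over odd $i<n$. It is also at most the product over even $i<n$. Take the geometric mean of these two bounds and apply Lemma \ref{lemma:two}.
\end{proof}

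\begin{proof}(of Corollary \ref{cor:sharp})
In (1), the upper bound follows from Theorem \ref{theorem:upper}, since $L(p^{-C})=p^{-o(1)}$ and $n\to\infty$. For the lower bound take $E=0$, $\lambda=1$ and $k=\lceil1/(3p)\rceil$ in Theorem \ref{theorem:lower}(2), with $\gamma$ arbitrarily large. The heights are at most $2k\le1/p$ when $p$ is small.

For (2), the three-term recurrence shows that $\det J_n$ is the upper left entry of $g_1\cdots g_n$. Let $g_0$ be an independent copy of $g_1$. Then $\det J_n=0$ if and only if $g_0g_1\cdots g_n$ fixes $\infty$. The upper bound follows from \eqref{eqn:operator} and Lemma \ref{lemma:two}, applied to $(n+1)/2$ pairs. For the lower bound, cut this product into $(n+1)/4$ blocks. Each block has the form \eqref{eqn:four}, with $x$ arbitrary and $u,v\in\{1,\dots,k\}$, with probability $k^2p^3=p/9$. Such a block fixes $\infty$.
\end{proof}

\begin{proof}(of Fact \ref{fact:separated})
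Split $\widehat\C$ into $X_1:=\{|\xi|\ge1\}\cup\{\infty\}$ and $X_2:=\{|\xi|<1\}$. All row and column sums of $M_i$ equal $1$. From $\eta=x_i-1/\xi$ we also have
$$\sum_{\xi\in X_1}M_i(\eta,\xi)\le\sigma\ \mbox{ for all }\eta,\qquad\sum_{\eta\in X_2}M_i(\eta,\xi)\le\sigma\ \mbox{ for all }\xi.$$
By Schur's test, the norms of the four blocks of $M_i$ are bounded by the entries of
$$\Lambda:=\begin{pmatrix}\sqrt\sigma&1\\\sigma&\sqrt\sigma\end{pmatrix}.$$
We may assume that $\sigma\le1$. As $\Lambda^n=(2\sqrt\sigma)^{n-1}\Lambda$, every entry of $M_1\cdots M_n$ is at most $(4\sigma)^{(n-1)/2}$.
\end{proof}

Theorem \ref{theorem:upper} gives the exponent $1/4$ as long as $\log N=o(\log\frac1p\,\log\log\frac1p)$. We know of no example with larger heights, or with irrational potentials, whose exponent is smaller than that of Theorem \ref{theorem:lower}.

\begin{conjecture}\label{conj:general}
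For every $\delta>0$ there is a constant $C_\delta$ such that $\rho^\ast\le(C_\delta\,p^{1-\delta})^{(n-1)/4}$ for arbitrary independent, finitely supported complex potentials.
\end{conjecture}

\end{document}
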